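# Adaptive quadratures with weight-independent spectral accuracy for deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network solvers for partial differential equations (PDEs) minimise integrals that have to be replaced by quadratures. For deep smooth networks, the known bounds on the resulting error deteriorate as the weights grow. We prove that this dependence can be removed. Consider any architecture with an activation such as tanh, softplus or a regularised ReLU, in any dimension $d$. There is a mesh adapted to the network, with a bounded number of curved cells, on which a composite Gauss rule with $O(p^d(\log p)^C)$ points has relative error $O(2^{-p})$. The constants do not depend on the weights, and each point is obtained from the weights by a fixed finite formula. Among rules that handle arbitrary analytic data, this number of points is optimal up to the factor $(\log p)^C$. We deduce norm equivalences and Céa lemmas for the discrete strong and weak formulations on the whole parameter space. We also show that, at fixed depth and dimension, polynomial losses can be computed in time polynomial in the width, the bit length of the weights and the number of correct digits.

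## 1. Introduction

Neural networks (NNs) have become a common trial class for PDEs. Physics-informed NNs [1] minimise a norm of the strong residual, and the Deep Ritz method [2] minimises an energy. In both cases the loss is an integral, of which the optimiser only sees a quadrature.

In low dimension, NNs are attractive because a fixed number of neurons can form arbitrarily thin layers at arbitrary locations. The same feature makes them hard to integrate. The Dirichlet energy of $\tanh(\lambda(x_1-b))$ grows like $\lambda$, while its value under a fixed rule with no point on $\{x_1=b\}$ tends to zero. Training exploits such errors [3]. Large weights cannot simply be assumed away, because sets of networks are not closed, and approaching a limit outside the set forces the weights to diverge [4].

### Numerical integration of NNs

Magueresse and Badia [5] proposed to extract a mesh from the network itself, through a piecewise linear approximation of the activation, and to apply a Gauss rule on each cell. Their bound for the weak formulation decays like the inverse of the number of pieces, with a constant that depends on the weights. It does not cover the strong formulation.

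Later work includes high-order stochastic rules [6], exact formulas for ReLU-type networks [7], Gauss rules whose order grows with the weights [8], and certified enclosures by interval arithmetic [9]. Model counting gives superalgebraic convergence for ReLU networks in any dimension, at a rate that depends on the size and bit length of the network [10].

Badia and Nori [11] prove a nonlinear Strang lemma under the hypothesis that the *relative* error of the loss is small on the whole set of networks. They regard this hypothesis as infeasible in practice, and enforce it at the current iterate with an estimator whose reliability is assumed. To our knowledge, no quadrature for deep smooth networks was known to achieve a prescribed relative error at a cost independent of the weights.

### Integration of definable functions

The usual activations are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. Karpinski and Macintyre [12] approximate volumes of Pfaffian sets with a small absolute error, using sampling arguments. Integrals of subanalytic families are described in [13, 14], but that class does not contain $\tanh(\lambda x)$ with $\lambda$ unbounded. The parametrisation theorems of Yomdin [15], Binyamini and Novikov [16], and Binyamini, Novikov and Zak [17] cover bounded sets by charts whose number grows with the accuracy or the smoothness. For integration, they lead to errors measured against the supremum of the integrand, which can be arbitrarily larger than its integral.

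### Motivations and contributions

We ask whether a mesh adapted to the network, as advocated in [5], can make the integration error independent of the weights. Theorem 1 shows that it can. With $n$ points, the relative error is at most
$$\exp\big(-n^{1/d}/(\log n)^C\big)$$
for large $n$, uniformly over all real weights. Up to the logarithm, this is the rate of Gauss quadrature for one fixed analytic function. The theorem allows any depth and derivatives of any order, and it establishes the hypothesis of [11] on the whole set of networks.

The proof rests on two facts in one variable. First, away from a bounded number of points, a definable function is exponentially close to holomorphic functions on large discs. Second, a definable density can be made bounded by a multiple of its own integral through a bounded number of changes of variable.

Three earlier ideas are used. The way we eliminate exponentials comes from the preparation theorems of Lion and Rolin [18] and van den Dries and Speissegger [19]; see [20] for the continuation of individual germs. The changes of variable are inspired by Rosenlicht's work on Hardy fields of finite rank [21]. The final grading is related to the double exponential rule of Takahasi and Mori [22].

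### Outline

Sect. 2 fixes the setting, and Sect. 3 states the two results in one variable. Sect. 4 contains the main theorem, which Sect. 5 applies to the discrete problems. Sect. 6 treats the dependence on the width, and Sect. 7 concludes. The proofs are in Appendix A, except for the algorithm of Sect. 6, which is analysed in Appendix B.

## 2. Preliminaries

Throughout, $C$ denotes a constant that may change from line to line. It never depends on the parameter $\theta$ or on the precision $p$.

### 2.1. Definable functions

A *restricted analytic function* is a function that is real analytic near $[-1,1]^m$ and is replaced by $0$ outside this cube. A set is *definable* if it is described by a first-order formula involving real constants, $+$, $\times$, $<$, restricted analytic functions and $\exp$. A map is definable if its graph is. When $\exp$ is not needed, we say *subanalytic*.

Compositions, inverses, derivatives, limits and suprema of definable functions are definable. Their integrals in general are not. We use three published facts.

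**(F1) Finiteness** [23, 24]. Definable sets have finite $C^1$ cell decompositions. In a definable family of sets, the number of connected components is bounded, and a point can be chosen definably in each non-empty set.

**(F2) Terms** [23]. A definable function is given by a *term* on each part of a finite partition. A term is a composition of constants, coordinates, sums, products, restricted analytic functions, $\exp$ and $\log$, with the convention $\log=0$ on $(-\infty,0]$. The parts are described by sign conditions on terms. For subanalytic functions, the same holds with reciprocals and roots in place of $\exp$ and $\log$.

**(F3) Preparation** [18, 14]. Let $F_1,\dots,F_r$ be subanalytic functions of $(\xi,y)\in\mathbb R^n\times\mathbb R$. There is a finite subanalytic partition such that, on each part, either $y$ is a subanalytic function of $\xi$, or $y\ne\zeta(\xi)$ and
$$F_i=a_i(\xi)\,|y-\zeta(\xi)|^{q_i}\,V_i(Y),\qquad Y_l=b_l(\xi)\,|y-\zeta(\xi)|^{r_l}.$$
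Here $\zeta,a_i,b_l$ are subanalytic and the exponents are rational. The finite tuple $Y$ is bounded, and $V_i$ is analytic and positive near the closure of its range.

### 2.2. Neural networks

We fix an architecture and write
$$u_\theta=A_{L+1}\circ\rho\circ A_L\circ\dots\circ\rho\circ A_1,$$
where $\theta\in\mathbb R^P$ collects the coefficients of the affine maps $A_i$. The activation $\rho$ is smooth and definable. Examples are tanh, the logistic function, softplus, SiLU, the Gaussian, and the regularised ReLU
$$\rho_\gamma(x)=\tfrac12\big(x+\sqrt{x^2+\gamma^2}\big)$$
used in [5]. Then $u_\theta(x)$ and each of its derivatives in $x$ and $\theta$ are definable functions of $(\theta,x)$.

### 2.3. Loss functions

Let $\Omega\subset\mathbb R^d$ be a bounded definable Lipschitz domain, such as a polytope or a ball, with boundary $\Gamma$. Let $\beta>0$, and let $f\in L^2(\Omega)$ and $g\in L^2(\Gamma)$ be definable. This allows jumps as well as algebraic and logarithmic singularities.

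*Strong formulation.* The loss is
$$\mathcal R(\theta)=\tfrac12\|\mathcal Du_\theta-f\|_\Omega^2+\tfrac\beta2\|\mathcal Bu_\theta-g\|_\Gamma^2.$$
Here $\mathcal Du$ and $\mathcal Bu$ are definable, possibly nonlinear, functions of $x$ and finitely many derivatives of $u$. We assume that $\mathcal R$ is finite.

*Weak formulation.* We take the penalised Poisson problem,
$$a(u,v)=\langle\nabla u,\nabla v\rangle_\Omega+\beta\langle u,v\rangle_\Gamma,\qquad \ell(v)=\langle f,v\rangle_\Omega+\beta\langle g,v\rangle_\Gamma,$$
with loss $\mathcal J(\theta)=\frac12a(u_\theta,u_\theta)-\ell(u_\theta)$. We write $\|v\|_a^2=a(v,v)$, and $u^*$ for the minimiser of the energy in $H^1(\Omega)$. We fix $\Lambda$ such that
$$\|f\|_\Omega\|v\|_\Omega+\beta\|g\|_\Gamma\|v\|_\Gamma\le\Lambda\|v\|_a\qquad\text{for all }v\in H^1(\Omega).$$

## 3. Regularity along a line

In this section $x$ is a single variable, and all other variables are included in $\theta$. A *band* is a set
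$$\{(\theta,x):\theta\in T,\ a(\theta)<x<b(\theta)\},$$
where the set $T$ and the real-valued functions $a<b$ are definable. Its *fibres* are the intervals $(a(\theta),b(\theta))$. We write $\delta=\min(x-a,b-x)$ for the distance to their ends.

A *subdivision* of a band is a finite family of disjoint bands that covers it, except for finitely many points in each fibre. By (F1), every finite definable partition can be refined to a subdivision. The cuts move with $\theta$, but their number is bounded.

**Definition 1 (Almost holomorphic function).** Let $v$ be definable on a band and continuous in $x$. It is *almost holomorphic* if there is $C\ge1$ with the following property. For each $(\theta,x)$ and each real $p\ge\max(3,|v(\theta,x)|)$, there is a holomorphic function $h$ on the disc of centre $x$ and radius $\delta/(C(\log p)^C)$ such that
$$|h|\le C(1+|v(\theta,x)|)\ \text{ on the disc},\qquad |h-v(\theta,\cdot)|\le e^{-p}\ \text{ on its real diameter}.$$

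The error $e^{-p}$ is needed. For example, $\exp(-e^{\lambda x})$ is tiny for $x\in(1,2)$ and large $\lambda$, but huge at distance $\pi/\lambda$ from this interval.

**Proposition 1 (Uniform regularity).** *Every definable function on a band is almost holomorphic after subdivision.*

*Proof.* See A.1.

To obtain relative errors, we must also follow the mass of the integrand. This mass may sit in one thin layer. It may also be spread over an unbounded number of scales, as for $1/(x+\lambda)$ when $\lambda\to0$.

**Proposition 2 (Flattening of a density).** *Let $\mu>0$ be definable on a band, and let $m(\theta)$ be its integral over the fibre. After subdivision, each band has a definable function $\psi(\theta,t)$ with the following property. Whenever $m(\theta)<\infty$, the map $\psi(\theta,\cdot)$ is a diffeomorphism from $(0,1)$ onto the fibre, and*
$$\mu(\theta,\psi(\theta,t))\,|\partial_t\psi(\theta,t)|\le C\,m(\theta).$$

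*Proof.* See A.2.

## 4. Adaptive meshes and their integration error

### 4.1. The quadrature

Let $S$ be a bounded definable set of dimension $d\ge1$, with its $d$-dimensional Hausdorff measure. This covers both domains and boundaries.

**Definition 2 (Adaptive quadrature).** An *adaptive quadrature* on $S$ consists of a constant $\kappa$ and finitely many definable maps
$$\Phi_j(\theta,p,t)\in S,\qquad w_j(\theta,p,t)\ge0,\qquad t\in(0,1)^d,\quad 1\le j\le K.$$
For an integer $p\ge3$, let $(t_i,\omega_i)$ be the tensor product of the composite Gauss rule on $(0,1)$ with $\lceil\kappa(\log p)^\kappa\rceil$ equal panels and $p$ points per panel. We set
$$Q_{\theta,p}(F)=\sum_{j=1}^K\sum_i\omega_i\,w_j(\theta,p,t_i)\,F(\Phi_j(\theta,p,t_i)),$$
omitting the terms of zero weight.

The rule is positive and has $O(p^d(\log p)^{\kappa d})$ points. The same $K$ maps serve for all weights and all precisions.

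Definability is the essential requirement. Without it, the mean value theorem would provide a one-point rule, whose point could only be found by knowing the integral. By (F2), each point and weight of $Q_{\theta,p}$ is computed by one fixed program without loops. This program uses arithmetic, comparisons, $\exp$, $\log$ and finitely many fixed restricted analytic functions. In that model, mapping the reference rule costs $O(1)$ operations per point.

### 4.2. The error bound

**Theorem 1 (Weight-independent spectral accuracy).** *Let $\mu_\theta(x)\ge0$ and $X_\theta(x)\in\mathbb R^m$ be definable in $(\theta,x)$, $x\in S$, with $X$ bounded. Let $\eta>0$. There are an adaptive quadrature with points in $\{\mu_\theta>0\}$ and a constant $C$ such that*
$$\Big|\int_S\mu_\theta\,G(X_\theta)-Q_{\theta,p}\big(\mu_\theta\,G(X_\theta)\big)\Big|\le C\,2^{-p}\,\|G\|_\infty\int_S\mu_\theta. \tag{1}$$
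*This holds for every $\theta$ for which $\mu_\theta$ is integrable, every integer $p\ge C$, and every $G$ that is holomorphic and bounded on the complex $\eta$-neighbourhood of $X_\theta(\{\mu_\theta>0\})$.*

*Proof.* See A.3.

With $G=1$ and $\mu_\theta=|\nabla u_\theta|^2$ or $(\Delta u_\theta+f)^2$, this is a relative error bound for the energy or the strong residual.

The factor $G$ lets one rule serve for all analytic data. Let $U$ be any finite list of derivatives of $u_\theta$ in $x$ and $\theta$, and put $\langle U\rangle=(1+|U|^2)^{1/2}$. Take
$$\mu=\langle U\rangle^r,\qquad X=\big(x,\ 1/\langle U\rangle,\ U/\langle U\rangle\big).$$
Then (1) applies to every polynomial of degree $r$ in $U$ whose coefficients are holomorphic and bounded on the $\eta$-neighbourhood of $S$. This includes the integrands of the gradient of the loss.

The theorem also gives information on exact integrals. Apply it on $\Omega$ to $\min(\mu,T)$, with $T$ as an extra parameter and $p$ fixed, and take the supremum over $T$. For each $\varepsilon>0$, this yields a definable function with values in $[0,\infty]$ that is within factors $1\pm\varepsilon$ of $\int_\Omega\mu_\theta$. In particular, the set of $\theta$ for which $\mu_\theta$ is integrable is definable, as was known in the subanalytic case [13, 14].

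### 4.3. Optimality

The exponent $d$ cannot be lowered, even for a single network.

**Proposition 3 (Lower bound).** *Let $S=\Omega$ and $X(x)=x$, and fix an integrable $\mu\ge1$. Suppose that a rule with $n\ge1$ points and arbitrary real weights satisfies (1) for all polynomials $G$, with $\varepsilon$ in place of $C2^{-p}$. Then $\varepsilon\ge\exp(-Cn^{1/d})$, where $C$ depends only on $\Omega$, $\eta$ and $\mu$.*

*Proof.* See A.4.

## 5. Stability of the discrete problems

The relative bound extends to linear spaces, however ill-conditioned their generators are.

**Corollary 1 (Discrete norm equivalence).** *Let $v_1,\dots,v_r$ be definable in $(\theta,x)$ and square integrable on $S$ for each $\theta$. There is an adaptive quadrature such that, for all $\theta$, all $p\ge C$ and all $v,w$ in the span of the $v_i(\theta,\cdot)$,*
$$|\langle v,w\rangle_S-Q_{\theta,p}(vw)|\le C2^{-p}\,\|v\|_S\|w\|_S.$$

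*Proof.* See A.5.

For example, take the residual and its derivatives in $\theta$, when these are square integrable. One rule then reproduces the loss, its gradient and its Gauss–Newton matrix. Every eigenvalue of that matrix is obtained with a small relative error.

We define the discrete loss $\mathcal R_p$ by applying Corollary 1 to the two residuals. We define $\mathcal J_p$ by applying it to $(u_\theta,\partial_1u_\theta,\dots,\partial_du_\theta,f)$ on $\Omega$ and to $(u_\theta,g)$ on $\Gamma$. When $d=1$, the boundary terms are evaluated exactly. Let $\varepsilon=C2^{-p}$ be the largest of the resulting error factors.

**Corollary 2 (Céa lemmas without bounds on the weights).** *Let $p\ge C$ and $\varepsilon<1/2$.*

*(a) For all $\theta\in\mathbb R^P$, $|\mathcal R_p(\theta)-\mathcal R(\theta)|\le\varepsilon\mathcal R(\theta)$. If $\mathcal R_p(\hat\theta)\le\inf\mathcal R_p+\varepsilon_{\rm opt}$, then*
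$$(1-\varepsilon)\,\mathcal R(\hat\theta)\le(1+\varepsilon)\inf_{\theta\in\mathbb R^P}\mathcal R(\theta)+\varepsilon_{\rm opt}.$$

*(b) The loss $\mathcal J_p$ is bounded below on $\mathbb R^P$. If $\mathcal J_p(\hat\theta)\le\inf\mathcal J_p+\varepsilon_{\rm opt}$, then*
$$(1-2\varepsilon)\|u_{\hat\theta}-u^*\|_a^2\le(1+2\varepsilon)\inf_{\theta\in\mathbb R^P}\|u_\theta-u^*\|_a^2+16\varepsilon\Lambda^2+2\varepsilon_{\rm opt}.$$

*Proof.* See A.6.

## 6. Dependence on the width

Theorem 1 counts operations on real numbers, and its constants depend on the architecture in a way that we do not estimate. The next result counts bit operations and controls the dependence on the width. The weights now enter through their bit length, as they must if they are to be read.

**Theorem 2 (Integration in polynomial time).** *Fix $d$, the number $L$ of hidden layers, and a rational polytope $\Omega$. Fix $\rho=\tanh$ or $\rho=\rho_\gamma$ with $\gamma>0$ rational. Fix a rational polynomial $F$ in $x$ and finitely many spatial derivatives of $u$. Given a network of width $W$ with rational weights of bit length at most $B$, a deterministic algorithm computes $\int_\Omega F$ and its gradient in $\theta$ to within $2^{-p}$ in $(W+B+p)^{O(1)}$ bit operations.*

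*Proof.* See Appendix B.

The proof reduces the problem to integrating a semi-algebraic function. For a fixed semi-algebraic set, high-precision volume computation is treated in [25]. We need a bound that is also polynomial in the size of the description, so we include a proof.

## 7. Conclusion

With a mesh adapted to the network, integrating all the networks of a given architecture takes essentially the same order of points as integrating one analytic function. The error is relative, so an optimiser cannot exploit it by driving the weights to infinity.

Several limitations remain. The maps in Theorem 1 are obtained through quantifier elimination and are not written out. The exponent in Theorem 2 grows quickly with $d$ and $L$, and we have implemented neither construction. The sine and error function activations are not definable and are not covered. Finally, Corollary 2 concerns near-minimisers, and does not assert that a given training method finds them.

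## Appendix A. Proofs

### A.1. Proof of Proposition 1

We omit $\theta$ from the notation. Definition 1 is preserved by subdivision, since $\delta$ can only decrease. It suffices to check it for large $p$, and replacing $p$ by a constant multiple only changes $C$. By the Schwarz lemma, multiplying the radius by $\sigma/(2C)$, with $0<\sigma\le1$, ensures that
$$|h(z)-v(x)|\le\sigma(1+|v(x)|)+e^{-p}\quad\text{on the smaller disc}. \tag{2}$$

*(i) Three closure rules.*

(a) Let $Y$ be a bounded tuple of almost holomorphic functions, and let $V$ be analytic near the closure of its range. Then $V(Y)$ is almost holomorphic. Indeed, (2) with a small fixed $\sigma$ keeps the approximants in a complex neighbourhood where $V$ and its derivatives are bounded.

(b) Let $v$ and $V$ be almost holomorphic, with $1/C\le V\le C$. Then so is $vV$. If $|v(x)V(x)|\le p$, we multiply approximants taken at a sufficiently large constant multiple of $p$.

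(c) If $c$ is almost holomorphic, then so is $e^c$. To prove this, let $e^{c(x)}\le p$.

Suppose first that $c(x)\ge-4p$. Applying (2) at precision $4p$, with $\sigma=1/(8\log p)$, gives an approximant $h$ of $c$ such that
$$|h(z)-c(x)|\le\frac{1+|c(x)|}{4\log p}.$$
If $c(x)\ge0$, the right-hand side is at most $1/2$. If $c(x)<0$, then $\operatorname{Re}h\le1/4$. In both cases $|e^h|\le2(1+e^{c(x)})$. On the real diameter,
$$|e^h-e^c|\le4(1+p)e^{-4p}\le e^{-p}.$$
The radius has lost only one more factor $\log p$.

Suppose now that $c(x)<-4p$. By (2), there is $\lambda=C(\log p)^C$ such that $c(y)=-p$ implies $c\ge-2p-1$ within distance $\delta(y)/\lambda$ of $y$. Hence no such $y$ lies within $\delta(x)/(2\lambda)$ of $x$. By continuity, $c<-p$ on that interval, and the approximant $0$ works.

*(ii) Functions without exponentials.* Let $\mathcal A$ be the class of functions $v$ that, after subdivision, have a definable extension $\tilde v(\theta,z)$, holomorphic in $z$ on the rhombus
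$$a<\operatorname{Re}z<b,\qquad|\operatorname{Im}z|<\sigma\,\delta(\operatorname{Re}z),$$
for some constant $\sigma>0$. This class contains the constants and the coordinates. It is closed under sums, products and gluing along finite definable partitions.

Let $v\in\mathcal A$, and set aside the parameters for which $\tilde v\equiv0$. For the others, the zeros of $\tilde v$ form a discrete definable set, so their number is uniformly bounded by (F1). We subdivide at their real parts. The new rhombi lie in the old one and contain no zero.

By (F1) again, each segment in a rhombus splits into boundedly many intervals on which $\operatorname{Re}\tilde v$ and $\operatorname{Im}\tilde v$ have constant signs. The argument of $\tilde v$ therefore has uniformly bounded oscillation. The Borel–Carathéodory inequality, applied to $i\log\tilde v$, gives
$$|\tilde v'/\tilde v|\le C/\delta(\operatorname{Re}z)$$
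once $\sigma$ is halved. In particular, $v$ is almost holomorphic, with $h=\tilde v$.

Decreasing $\sigma$ further makes $\tilde v(z)/v(\operatorname{Re}z)$ as close to $1$ as we wish. Thus reciprocals, roots and logarithms of $v$ have definable holomorphic extensions. So do restricted analytic functions of members of $\mathcal A$, after subdividing according to whether their arguments lie in the cube. By (F2), $\mathcal A$ is closed under logarithms and under all subanalytic functions.

*(iii) Adding the exponentials one at a time.* By (F2), we may assume that the given function is a term. List its exponentials from the inside out as $e_k=\exp(c_k)$, $1\le k\le n$.

Let $\mathcal L_k$ be the smallest class that contains the coordinates and $e_1,\dots,e_k$, and is closed under subanalytic functions, logarithms and definable gluing. Then $c_k\in\mathcal L_{k-1}$, and the given function belongs to $\mathcal L_n$. We show by induction that all members of $\mathcal L_k$ are almost holomorphic after subdivision. For $k=0$, this follows from (ii).

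Let $\mathcal M$ consist of the functions that are piecewise of the form $F(\xi,e_k)$, with $F$ subanalytic and $\xi$ a tuple in $\mathcal L_{k-1}$. We claim that each $v\in\mathcal M$ is piecewise of the form
$$v=a\,e_k^q\,V(Y),\qquad Y_l=b_l\,e_k^{r_l},\qquad a,b_l\in\mathcal L_{k-1}, \tag{3}$$
with $Y$ bounded and $V$ analytic and positive near the closure of its range.

Apply (F3) to $F$, with $y=e_k$. Where $y$ is a subanalytic function of $\xi$, we have $v\in\mathcal L_{k-1}$, which is (3) with $q=0$ and $V=1$. The same is true where $|\zeta|/2\le e_k\le2|\zeta|$, because there
$$e_k=|\zeta|\exp(c_k-\log|\zeta|)$$
only uses the restriction of $\exp$ to $[-1,1]$. In the two remaining cases, we write
$$|e_k-\zeta|=e_k(1-\zeta/e_k)\qquad\text{or}\qquad|e_k-\zeta|=|\zeta|(1-e_k/\zeta),$$
where the ratio has modulus less than $1/2$. We adjoin this ratio to $Y$ and absorb the powers of the last factor into $V$. This proves (3).

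Where $v>0$, (3) gives $\log v=\log a+qc_k+\log V(Y)$. The function $\log V$ is subanalytic on a compact neighbourhood of the range of $Y$. Hence $\mathcal M$ is closed under logarithms. It is clearly closed under subanalytic functions and gluing, so $\mathcal M=\mathcal L_k$.

Finally, after subdivision, each of $ae_k^q$ and $b_le_k^{r_l}$ is either zero or of the form $\pm e^c$ with $c\in\mathcal L_{k-1}$. These functions are almost holomorphic by the induction hypothesis and rule (c). Rules (a) and (b) then apply to (3). ∎

### A.2. Proof of Proposition 2

*(i) A multiplicative relation.* Let $F_1,\dots,F_{N+1}$ be positive subanalytic functions on a subset of $\mathbb R^N$. We claim that, on each part of a finite partition, $\sum_kn_k\log F_k$ is bounded for some non-zero integer vector $n$.

For $N=0$ this is clear. For $N\ge1$, (F3) gives
$$\log F_k=\log a_k(\xi)+q_k\log|y-\zeta|+O(1),$$
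where the middle term is absent if $y$ is a function of $\xi$. Choose $N$ independent integer vectors orthogonal to $(q_k)$. The corresponding products of powers of the $a_k$ are $N$ positive subanalytic functions of $N-1$ variables. The induction hypothesis proves the claim.

*(ii) A chain of densities.* By (F2), we may assume that $\mu$ is a term. Subdivide so that the argument of each logarithm has constant sign, and the arguments of each restricted analytic function stay inside or outside the cube. Replace by $0$ the subterms that vanish by convention. The subterms $\tau_1,\dots,\tau_N$ are now analytic in $x$.

Let $\mathcal K$ be the real algebra generated by the $\tau_i$, the reciprocals of the arguments of the logarithms, and all partial derivatives of the restricted analytic functions evaluated at their arguments. It is stable under differentiation in $x$, and each element is a subanalytic function of $(\tau_1,\dots,\tau_N)$.

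Set $s_0=x$, and for $1\le k\le N+1$ define
$$\mu_k=\mu/|s_{k-1}'|,\qquad s_k=\log\mu_k.$$
Thus $\mu_k$ is the density of $\mu\,dx$ in the variable $s_{k-1}$. At each step, we subdivide so that $s_k'$ is positive, negative or identically zero, and we stop in the last case. By induction, each $\mu_k$ is a quotient of non-vanishing elements of $\mathcal K$.

From now on, $m=m(\theta)$ is finite. We use the following observation.

(∗) *The proposition holds on any band where some $s_k$, $k\ge1$, has uniformly bounded oscillation on the fibres.*

Indeed, $\sup\mu_k\le C\inf\mu_k$ on a fibre. The length $l$ of the range of $s_{k-1}$ satisfies $l\inf\mu_k\le m$, so it is finite. Taking $t\in(0,1)$ affine in $s_{k-1}$ gives the density $l\mu_k\le Cm$.

This settles the bands on which the construction stops. On the others, $\mu_1,\dots,\mu_{N+1}$ are subanalytic functions of the $N$ subterms. By (i), after subdivision, $\sum_kn_ks_k$ is bounded for some integer vector $n\ne0$. Put $A=2\sum_k|n_k|$, and subdivide so that one of the next two cases holds throughout each band.

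*(iii) The case $|s_{k+1}'|<|s_k'|/A$ for all $1\le k\le N$.* Let $k$ be the first index with $n_k\ne0$. Then
$$\Big|\sum_jn_js_j'\Big|\ge|s_k'|/2>0.$$
The bounded function $\sum_jn_js_j$ is therefore monotone, and its variation controls that of $s_k$. So (∗) applies.

*(iv) The case $|s_{k+1}'|\ge|s_k'|/A$ for some fixed $1\le k\le N$.* Here
$$\mu=\mu_{k+1}|s_k'|\le A\,|\mu_{k+1}'|. \tag{4}$$
As a function of $s_k$, the density $\mu_{k+1}$ is positive and strictly monotone, with integral at most $m$. The end towards which it increases therefore lies at a finite value of $s_k$. Cut the fibre at distance $1$ from this end in the variable $s_k$, if it is long enough.

On the part next to this end, (∗) applies. On the other part, monotonicity bounds $\mu_{k+1}$ by its integral over the first part, so $\mu_{k+1}\le m$. Take $t\in(0,1)$ affine in $\mu_{k+1}$ there. By (4), the density in $t$ is at most $Am$.

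All these cuts and maps are built from limits and inverses of definable functions, without using $m$. They are thus definable on the definable set of parameters where the required limits are finite. That set contains every $\theta$ with $m(\theta)<\infty$. ∎

### A.3. Proof of Theorem 1

By $C^1$ cell decomposition, $S$ is, up to a null set, a finite union of graphs over bounded open subsets of coordinate $d$-planes. We include the area element in $\mu$ and in the quadrature weights, rescale, and extend $\mu$ and $X$ by zero. This reduces the problem to $S=(0,1)^d$.

We normalise $\|G\|_\infty=1$, and prove (1) for every sufficiently large $\kappa$. Steps (i) to (iv) treat $d=1$.

*(i) Flattening.* Let $m=\int\mu_\theta$. Decompose $\{\mu>0\}$ into bands and apply Proposition 2. On each band, $\nu=(\mu\circ\psi)|\psi'|$ has a definable supremum $M(\theta)\le Cm$. For parameters where $\psi$ is undefined or $M$ is infinite, we use zero weights.

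The map $Y=(\nu/M,\,X\circ\psi)$ is bounded and definable. It suffices to integrate $(\nu/M)\,G(X\circ\psi)$ over $(0,1)$ with absolute error $C2^{-p}$.

We write $\lambda_p$ for any quantity of the form $C(\log p)^C$. A map is *resolved with radius $r$* at a point if a holomorphic map, bounded by $C$ on the disc of radius $r$ about that point, approximates it to $e^{-p}$ at the real points of the disc where it is defined.

*(ii) First grading.* By Proposition 1, after subdivision, $Y$ is resolved everywhere with radius $\delta/\lambda_p$. On the left half of a fibre $(a,b)$, put
$$x=a+le^{-s},\qquad l=(b-a)/2,\qquad0<s<p.$$
Treat the right half symmetrically. The omitted intervals have total length at most $e^{-p}$, so they contribute at most $e^{-p}$ to the integral.

We have $\delta=le^{-s}$. A disc of radius $r\le1$ about $s$ is mapped into the disc of radius $2r\delta$ about $x$. Hence the bounded map
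$$Z(s)=\big(Y(a+le^{-s}),\ le^{-s}\big)$$
is resolved everywhere with radius $1/\lambda_p$. Its last component is the Jacobian of the change of variable.

*(iii) Second grading.* The map $Z$ is itself definable, on the band $0<s<p$ with parameters $(\theta,p)$. Apply Proposition 1 to it. On each new fibre $(a_1,b_1)$, it is resolved with radius $\delta_1/\lambda_p$, where $\delta_1=\min(s-a_1,b_1-s)$. Together with (ii), this shows that it is resolved with radius $\max(1,\delta_1)/\lambda_p$.

On the left half of $(a_1,b_1)$, put
$$s=a_1+e^{\alpha t}-1,\qquad0<t<1,\qquad\alpha=\log\big(1+(b_1-a_1)/2\big)\le\log p,$$
and treat the right half symmetrically. Then $\max(1,\delta_1)\ge e^{\alpha t}/2$. A disc of radius $r\le1/\alpha$ about $t$ is mapped into the disc of radius $2\alpha re^{\alpha t}$ about $s$.

As a function of $t$, the map $Z$ is therefore resolved with radius $1/\lambda_p$ at every point of $(0,1)$. The Jacobian $\alpha e^{\alpha t}$ is entire, and bounded by $Cp\log p$ on these discs.

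*(iv) The Gauss rule.* Shrink the discs by a constant factor. By the Schwarz lemma, for $p\ge C$ the approximant of $X$ then stays within $\eta/2$ of the value of $X$ at the centre. Cauchy's estimates bound the derivatives of $G$ within $3\eta/4$ of that value. The full integrand in $t$ is thus within $Cp(\log p)e^{-p}$ of a holomorphic function bounded by $Cp\log p$ on the disc.

For large $\kappa$, the half-length of a panel is at most a quarter of the radius. Taylor expansion about its centre gives a polynomial of degree less than $p$ that approximates the integrand on the panel to within
$$Cp(\log p)(e^{-p}+4^{-p})\le C2^{-p}.$$
The Gauss rule is positive and exact for this polynomial. Its error on the panel is therefore at most $C2^{-p}$ times the length of the panel.

Let the $\Phi_j$ be the finitely many compositions $t\mapsto s\mapsto x\mapsto\psi(x)$, and let $w_j=|\partial_t\Phi_j|$. Set $w_j=0$ for parameters outside the base of the corresponding band. These maps are definable in $(\theta,p,t)$. Summing the errors proves the theorem for $d=1$.

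*(v) Induction on the dimension.* Write $x=(x',y)$. Apply the one-dimensional result in $y$, with parameters $(\theta,x')$, to obtain maps $\phi_j$ and $w_j$. Define
$$\mu_{j,t}(x')=w_j\,\mu_\theta(x',\phi_j),\qquad X_{j,t}(x')=X_\theta(x',\phi_j),$$
where $\phi_j$ and $w_j$ are evaluated at $(\theta,x',p,t)$.

For almost every $x'$, the function $\mu_\theta(x',\cdot)$ is integrable. Integrating the one-dimensional estimate in $x'$ gives
$$\Big|\int\mu_\theta G(X_\theta)-\sum_{j,i}\omega_i\int\mu_{j,t_i}G(X_{j,t_i})\,dx'\Big|\le C2^{-p}\int\mu_\theta, \tag{5}$$
where $(t_i,\omega_i)$ is the one-dimensional reference rule. With $G=1$, the same estimate shows that the $\mu_{j,t_i}$ are integrable and that
$$\sum_{j,i}\omega_i\int\mu_{j,t_i}\,dx'\le C\int\mu_\theta. \tag{6}$$

For each $j$, the pairs $(\mu_{j,t},X_{j,t})$ form a *single* definable family with parameters $(\theta,p,t)$. Moreover, $\mu_{j,t}(x')>0$ implies $\mu_\theta(x',\phi_j)>0$, so $G$ is admissible for this family. The induction hypothesis thus provides one finite list of maps, and constants, that serve for all $t_i$ and all $p$.

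Replace each integral in the sum in (5) by its quadrature. By (6), the additional error is at most $C2^{-p}\int\mu_\theta$. Composing the maps and multiplying the weights gives a rule of the form in Definition 2. ∎

### A.4. Proof of Proposition 3

Choose $k\le Cn^{1/d}$ with $\binom{k+d}{d}>n$. Some non-zero real polynomial $q$ of degree at most $k$ vanishes at all the points of the rule. Expanding $q$ in Legendre polynomials on a cube inside $\Omega$ shows that $|q|^2\le C^{k+1}\int_\Omega q^2$ on the complex $\eta$-neighbourhood of $\Omega$. Taking $G=q^2$ gives
$$\int_\Omega q^2\le\int_\Omega\mu q^2\le\varepsilon\,C^{k+1}\int_\Omega q^2\int_\Omega\mu,$$
which proves the bound. ∎

### A.5. Proof of Corollary 1

Write $\mathbf v=(v_1,\dots,v_r)$. Apply Theorem 1 to $\mu=(c\cdot\mathbf v)^2$, with parameters $(\theta,c)$, with $G=1$, and at one large fixed precision. This gives a definable function $N$ such that
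$$\tfrac12\|c\cdot\mathbf v\|_S^2\le N(\theta,c)\le\tfrac32\|c\cdot\mathbf v\|_S^2.$$
The dimension $k$ of the span in $L^2(S)$ is therefore definable, and we treat each value of $k$ separately.

By orthonormalisation, there is an $r\times k$ matrix $A$ such that $\frac12|c|^2\le N(\theta,Ac)\le\frac32|c|^2$ for all $c\in\mathbb R^k$. This condition is definable, so (F1) provides a definable choice $A(\theta)$. The tuple $\mathbf e=A^{\mathsf T}\mathbf v$ is a basis of the span in $L^2(S)$, and
$$\tfrac13|c|^2\le\|c\cdot\mathbf e\|_S^2\le3|c|^2.$$

Let $E_\theta$ be the set of points at which some combination $c\cdot\mathbf v$ with $N(\theta,c)=0$ does not vanish. It is definable, and it is null because these combinations form a finite-dimensional space. Put $\mu=|\mathbf e|^2$ outside $E_\theta$ and $\mu=0$ on $E_\theta$. Put $X=\mathbf e/|\mathbf e|$ where $\mu>0$, and $X=0$ elsewhere.

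Every $v$ in the span equals some $c\cdot\mathbf e$ outside $E_\theta$. Theorem 1 with $G(X)=(c\cdot X)^2$ gives
$$\big|\|v\|_S^2-Q_{\theta,p}(v^2)\big|\le C2^{-p}|c|^2\cdot3k\le C2^{-p}\|v\|_S^2.$$
The bilinear estimate follows by polarisation. ∎

### A.6. Proof of Corollary 2

Part (a) follows directly from Corollary 1.

For (b), put $e(\theta)=\|u_\theta-u^*\|_a$. Then $\mathcal J(\theta)=\frac12e^2-\frac12\|u^*\|_a^2$, and $\|u^*\|_a\le\Lambda$. Corollary 1 and the bound $\|u_\theta\|_a\le e+\Lambda$ give
$$|\mathcal J_p-\mathcal J|\le\varepsilon\big(\tfrac12\|u_\theta\|_a^2+\Lambda\|u_\theta\|_a\big)\le\varepsilon(e^2+4\Lambda^2).$$
Thus $\mathcal J_p$ is bounded below. For every $\theta$, the assumption on $\hat\theta$ yields
$$(\tfrac12-\varepsilon)e(\hat\theta)^2-4\varepsilon\Lambda^2\le(\tfrac12+\varepsilon)e(\theta)^2+4\varepsilon\Lambda^2+\varepsilon_{\rm opt}.$$
Taking the infimum over $\theta$ concludes the proof. ∎

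## Appendix B. The algorithm of Theorem 2

We use two classical results.

- For a fixed number of variables, quantifier elimination and cylindrical algebraic decomposition, with formulas for the cells, take polynomial time [26]. Polynomials are encoded densely.
- If $h$ is holomorphic and zero-free on the unit disc, and takes each value at most $D$ times, then $|h(z)|\le|h(0)|\big(\frac{1+|z|}{1-|z|}\big)^{2D}$ [27, Ch. 5].

Below, "poly" means $M^{O(1)}$, where $M$ bounds the size of the input and the precision.

### B.1. Integration of a semi-algebraic function

**Lemma 1.** *Fix $n$. Let the graph of $v:[0,1]^n\to[0,1]$ be given by a quantifier-free formula of size at most $M$ with integer polynomials. Then $\int v$ can be computed to within $2^{-M}$ in polynomial time.*

*Proof.* For $n=0$, we approximate an algebraic number. For $n\ge1$, write $x=(x',y)$.

Let $P(x',y,z)$ be the square-free part of the product of the non-zero polynomials in the formula, and let $D$ be its degree. The graph has empty interior, so $P$ vanishes on it. Choose an integer $1\le k\le D+1$ such that $P(x',y,-k)\not\equiv0$. Let $\Delta(x',y)$ be the product of this polynomial with the leading coefficient and the discriminant of $P$ in $z$. Discard the null set of $x'$ for which $\Delta(x',\cdot)\equiv0$.

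Cut $[0,1]$ at the discontinuities of $v(x',\cdot)$ and at the real parts of the complex zeros of $\Delta(x',\cdot)$. These cuts are described by a formula with a bounded number of variables. A cylindrical decomposition lists them, over polynomially many base cells, as functions $0=b_0(x')<\dots<b_r(x')=1$.

Between two cuts, $v(x',\cdot)$ extends holomorphically to the strip $b_i<\operatorname{Re}y<b_{i+1}$ and omits the value $-k$. The extension is algebraic of degree at most $D$, so it is constant or takes each value at most $D$ times. It is therefore bounded by $k+(k+1)9^D$ on the disc of radius $\delta/2$ about each real point, where $\delta$ is the distance to the cuts.

We now define a rational rule $(t_l,\omega_l)$ on $(0,1)$. Discard an interval of length $2^{-M-3}$ at each end. Split the rest into $O(M)$ intervals, each of length at most $1/32$ of its distance to the ends. On each, use the interpolatory rule with $q$ equispaced points, whose Lebesgue constant is at most $2^q$.

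Transplant this rule to $(b_i,b_{i+1})$. The Taylor remainders of order $q$ are at most $2^{\rm poly}32^{-q}$. For a suitable $q={\rm poly}$, we obtain
$$\Big|\int_0^1v(x',y)\,dy-\sum_{i,l}\omega_l\,v_{il}(x')\Big|\le2^{-M-1},$$
where
$$v_{il}=(b_{i+1}-b_i)\,v\big(x',\,b_i+t_l(b_{i+1}-b_i)\big).$$

Extend each $v_{il}$ by zero outside its base cell. It takes values in $[0,1]$, and quantifier elimination describes its graph in polynomial time. There are polynomially many such functions, and it suffices to integrate each to accuracy $2^{-\rm poly}$. We conclude by induction on $n$. ∎

### B.2. Proof of Theorem 2

Let $M=W+B+p$. By the chain rule, the integrand and each of its derivatives in $\theta$ are computed by circuits of bounded depth and polynomial size. Their gates are rational affine combinations, products of two inputs, and finitely many functions $\rho^{(j)}$.

On $\Omega$, all gate values are bounded by $R-1$ for some $R=2^{\rm poly}$. On inputs bounded by $R$, all gates are $2^{\rm poly}$-Lipschitz.

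For some $c>0$ and every real $y$, each $\rho^{(j)}$ is holomorphic and $O(1+|y|)$ on the disc of radius $c(1+|y|)$ about $y$. Hence $[-R,R]$ splits into $O(\log R)$ intervals with rational ends, on which Taylor polynomials of degree $O(q+\log R)$ are accurate to $2^{-q}$. For both activations, sufficiently accurate rational approximations of the coefficients are computable in polynomial time.

Replace each gate $\rho^{(j)}$ by this piecewise polynomial. By induction on the depth, the gate values change by at most $2^{{\rm poly}-q}$. A suitable $q={\rm poly}$ keeps them in $[-R,R]$ and changes the integral by at most $2^{-p-1}$.

We now process the modified circuit level by level, maintaining a semi-algebraic partition of $\Omega$ on whose parts all gates computed so far are polynomials. On each part, we compute a cylindrical decomposition compatible with that part and with the differences between the next gate inputs and the breakpoints. On every resulting cell, the next gates are polynomials.

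Each level increases the size of the description polynomially, and the number of levels is bounded. The graph of the output thus has a quantifier-free description computable in polynomial time. We extend the output by zero to a cube, rescale the cube and the values, and apply Lemma 1 at precision $2^{-\rm poly}$. ∎
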